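# Identification and Inference for Rank-Dependent Welfare Gains without Unconfoundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byambadalai (2022) finds the sharp identified region of the gain in mean welfare from a change of treatment policy, when potential outcomes are only known to lie in a convex random set. This paper extends that theorem to every rank-dependent welfare criterion, including Gini welfare, tail averages and quantiles. Each sharp bound equals a difference of extreme welfare levels, corrected by the value of an explicit maximum flow. For Lipschitz rank weights, one minimum cut approximates the bound in polynomial time. Without convexity, the same task is NP-hard for a fixed extended Gini criterion. I also obtain sharp bounds with instruments, a distribution-free root-$n$ error bound, and confidence intervals that need no margin or uniqueness condition.

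## 1 Introduction

A policymaker who considers replacing one treatment assignment rule by another wants to know what society stands to gain. When treatment is self-selected, the data only confine each person's potential outcomes to a set. Theorem 1 of Byambadalai (2022) gives sharp bounds on the gain when this set is convex and welfare is the population mean. Those bounds are exact, so the room for improvement lies in their scope. I remove the restriction to the mean.

Call a person a *stayer* if both policies assign her the same treatment, and a *switcher* otherwise. Under mean welfare the stayers cancel, and the problem can be solved person by person. Under any other rank-dependent criterion the stayers matter, because their unobserved outcomes determine the switchers' ranks. The gain is then in general neither convex nor concave in the unknown distribution. Bounding the two welfare levels separately is wasteful, since it gives each stayer two different outcomes under the same treatment.

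My main result, Theorem 1, measures this waste exactly:
$$
\text{sharp upper bound}=\text{highest new welfare}-\text{lowest old welfare}-\text{maximum flow}.
$$
The flow problem is linear, and its ingredients are explicit functions of the distribution of the data. The rank weights need not be monotone or even have a density. For the mean, the formula reduces to Byambadalai's.

Three further results accompany it. Theorem 2 incorporates instruments. Theorem 3 shows that convexity of the random set separates a tractable problem from an NP-hard one. Theorem 4 provides estimation and inference.

### 1.1 Related Literature

Apart from Byambadalai (2022), the closest paper is Kasy (2016). It studies the identified ranking of policies and treats nonlinear criteria by local linearization. Kitagawa and Tetenov (2021) study rank-dependent treatment choice under point identification. Cui and Han (2023) use quantiles of individual treatment effects, which are a different parameter.

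Recent work on covariate-assisted bounds includes Semenova (2023), Ji, Lei and Spector (2023), Whitehouse et al. (2025), and Khandamiryan and Semenova (2026). There the bound is an average of problems solved separately at each covariate value. A rank-dependent gain does not separate in this way.

Blundell et al. (2007), Stoye (2010), and Banks, Glinnan and Komarova (2025) bound the dispersion of a single incompletely observed distribution. The first of these already exploits restrictions on increments of a distribution function, as I do. The last allows overlapping intervals and develops inference under a bounded effective support condition. To my knowledge, the sharp region for a general rank-dependent gain between two policies has not been characterized before.

Several tools are borrowed. The description of selections of a random interval comes from Artstein (1983) and Beresteanu, Molchanov and Molinari (2012). The use of cuts for separable nonconvex problems with order constraints comes from Picard (1976), Ishikawa (2003), and Ahuja, Hochbaum and Orlin (2004). The continuous duality rests on Strassen (1965). The expansion in Theorem 4 has the form familiar from Shapiro (1991), although here the feasible set is infinite-dimensional and estimated.

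Section 2 describes the model, Section 3 treats identification, and Section 4 treats computation and inference. Section 5 works through an example and Section 6 concludes. Proofs are in the Appendix.

**Notation.** $F_\xi$ and $F_\xi^{-1}$ are the distribution function and left-continuous quantile function of $\xi$. The norm and inner product of $L^2[0,1]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. $P_n$ is the empirical measure and $\mathbb G_n=\sqrt n(P_n-P)$. Stochastic orders refer to outer probability.

## 2 Setup

The researcher observes covariates $X$, a treatment $D\in\{0,1\}$ and an outcome $Y=Y_D$. The potential outcomes $(Y_1,Y_0)$ form a *selection* of the random set
$$
[L_1,U_1]\times[L_0,U_0],
$$
meaning that they belong to it almost surely. The endpoints are functions of the observables. The probability space carries a uniform variable independent of the observables, so selections may be randomized.

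The product form is no restriction. A compact convex set that respects $Y=Y_D$ lies in the line $\{y_D=Y\}$, so it is the product of a point and an interval. Two examples with outcomes in $[0,1]$ are the following.

- *Worst case* (Manski, 1990): the counterfactual outcome lies in $[0,1]$.
- *Monotone treatment response*, or MTR (Manski, 1997): it lies in $[0,Y]$ if $D=1$ and in $[Y,1]$ if $D=0$.

Let $g:[0,1]\to[0,1]$ be nondecreasing and right-continuous, with $g(0)=0$ and $g(1)=1$. The welfare of an outcome $\xi$ is
$$
W(\xi)=\int_{(0,1]}F_\xi^{-1}(s)\,dg(s).
$$
The mean corresponds to $g(s)=s$ and extended Gini welfare to $g(s)=1-(1-s)^k$. The average of the worst-off fraction $\tau$ corresponds to $\min(s/\tau,1)$, and the $\tau$-quantile to $1\{s\ge\tau\}$.

**Assumption 1.** Either (a) the endpoints $L_d,U_d$ are bounded, or (b) they are integrable and $g$ is Lipschitz.

Since $F_\xi^{-1}(s)\le y$ if and only if $s\le F_\xi(y)$, Fubini's theorem gives
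$$
W(\xi)-W(\xi')=\int\big[g(F_{\xi'}(y))-g(F_\xi(y))\big]\,dy. \tag{1}
$$

A policy is a measurable map from covariates to $\{0,1\}$. The welfare gain from replacing $\delta^*$ by $\delta$ is $W(Y_{\delta(X)})-W(Y_{\delta^*(X)})$.

**Remark 1.** Only the mean makes stayers irrelevant in every population. Let switchers of mass $s$ move from outcome $0$ to $1$, let stayers of mass $t$ have interval $[0,1]$, and put everyone else at $1$. The gain is $g(s)$ if those stayers are at $1$, and $g(s+t)-g(t)$ if they are at $0$. Equality for all $s,t$ makes $g$ additive, so $g(s)=s$.

## 3 Identification

### 3.1 Sharp identified region

The object to be characterized is
$$
B_I(\delta,\delta^*)=\big\{W(Y_{\delta(X)})-W(Y_{\delta^*(X)}):\ (Y_1,Y_0)\text{ is a selection}\big\}.
$$
Write $[L,U]=[L_{\delta(X)},U_{\delta(X)}]$ and $[L^*,U^*]=[L_{\delta^*(X)},U_{\delta^*(X)}]$. Let $T=\{\delta(X)=\delta^*(X)\}$ be the event of being a stayer. The two intervals coincide on $T$.

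### 3.2 Lower and upper bound

For a selection $V$ of $[L,U]$, define its *profile* by $r_V(y)=P(T,\,V\le y<U)$. This is the stayer mass that has been moved to or below $y$ from an upper endpoint above $y$. Put
$$
w(y)=P(T,\,L\le y<U),\qquad e(a,b)=P(T,\,L\le a<U\le b),
$$
and let
$$
\mathcal R=\{r:\ 0\le r\le w,\ \ r(b)\ge r(a)-e(a,b)\text{ for all }a<b\}.
$$

**Lemma 1.** Every profile belongs to $\mathcal R$. Every $r\in\mathcal R$ agrees with a profile outside a countable set.

Next define
$$
A(y)=P(T^c,\,U\le y),\qquad B(y)=P(T^c,\,L^*\le y),\qquad \underline C(y)=P(T,\,U\le y),
$$
and set $F=A+\underline C$ and $F^*=B+\underline C$. On $S=\{(y,t):0<t\le w(y)\}$, define the measures
$$
\mu^*(M)=\iint 1\{(y,s-F^*(y))\in M\}\,dg(s)\,dy,\qquad
\mu(M)=\iint 1\{(y,s-F(y))\in M\}\,dg(s)\,dy .
$$
Both are finite under Assumption 1. For smooth $g$ their densities are $g'(F^*(y)+t)$ and $g'(F(y)+t)$. Mass is allowed to travel along the relation
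$$
(y,t)\to(y',t')\quad\Longleftrightarrow\quad y\le y'\ \text{ and }\ t'\le t-e(y,y'). \tag{2}
$$
A *flow* is a measure on $S\times S$, concentrated on this relation, whose first marginal is at most $\mu^*$ and whose second is at most $\mu$. Let $\Gamma(\delta,\delta^*)$ be the supremum of the total masses of flows.

**Theorem 1 (General case).** Under Assumption 1, $B_I(\delta,\delta^*)$ is an interval with endpoints
$$
\beta_l=W(L)-W(U^*)+\Gamma(\delta^*,\delta),\qquad
\beta_u=W(U)-W(L^*)-\Gamma(\delta,\delta^*). \tag{3}
$$
Moreover,
$$
\beta_u=\sup_{r\in\mathcal R}\int\big[g(F^*+r)-g(F+r)\big]\,dy. \tag{4}
$$
If $g$ is continuous, both endpoints belong to $B_I(\delta,\delta^*)$.

Every flow certifies a valid upper bound on the gain, and every profile exhibits an attainable gain. The theorem says that the two meet, even though (4) is generally a nonconcave maximization.

### 3.3 Identification without Instruments

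Several cases have closed forms. Where only the upper bound is stated, the lower bound follows from $B_I(\delta,\delta^*)=-B_I(\delta^*,\delta)$.

**Corollary 1 (Mean).** If $g(s)=s$, then
$$
B_I(\delta,\delta^*)=\big[\,E[1_{T^c}(L-U^*)],\ E[1_{T^c}(U-L^*)]\,\big].
$$

This is Theorem 1 of Byambadalai (2022), which is phrased for an abstract convex set in the plane. For a compact such set, apply the corollary with $[L_1,U_1]$ equal to the range of $y_1-y_0$ over the set and $L_0=U_0=0$. This recovers the support function formula whenever that range has integrable endpoints.

**Corollary 2 (Worst case and MTR).** Suppose $g$ is concave and the intervals $[L_1,U_1]$ and $[L_0,U_0]$ intersect almost surely, as they do in the worst case and under MTR. Then
$$
\beta_l=W(1_TU+1_{T^c}L)-W(U^*),\qquad \beta_u=W(U)-W(1_TU+1_{T^c}L^*).
$$

Here both bounds place the stayers at their upper endpoints. This simplification can fail with nonconcave $g$, with outcomes net of treatment costs, or with instruments.

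**Corollary 3 (Gini).** If $g(s)=2s-s^2$, then
$$
\beta_u=\int[g(B)-g(A)]\,dy+2E\Big[1_T\max_{v\in[L,U]}\int_v^\infty(A-B)\,dy\Big].
$$

**Corollary 4 (Quantile).** Let $g(s)=1\{s\ge\tau\}$ with $0<\tau<1$, and let the endpoints be bounded. Then $\beta_u$ is the supremum of $b-a$ over pairs $(a,b)$ such that

- $F(b)<\tau\le P(L^*\le a)$, and
- either $b<a$ or $F(b)-e(a,b)<F^*(a)$.

### 3.4 Identification with Instruments

Because welfare now depends on whole distributions, I use the distributional counterpart of mean independence. Outcomes lie in $[0,1]$ from here on.

**Assumption 2 (IV).** An observed variable $Z$ takes finitely many values, each with positive probability given $X$. For each $d$, $Y_d$ is independent of $Z$ given $X$.

Let $P_{d,x,z}=P(Y\in\cdot\,,D=d\mid X=x,Z=z)$. Following Manski (2003) and Kitagawa (2021), let $\lambda_{d,x}$ be the least measure dominating $P_{d,x,z}$ for every $z$. Put $q_{d,x}=1-\lambda_{d,x}([0,1])$.

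Given $X=x$, draw an *effective interval* for each $d$, independently across $d$. With probability $1-q_{d,x}$ it is a single point, whose sub-probability law is $\lambda_{d,x}$. On the remaining event $J_d$ it is defined as follows.

- In the worst case, it is $[0,1]$.
- Under MTR, it is $[0,\xi_0]$ for $d=0$ and $[\xi_1,1]$ for $d=1$, where
$$
\begin{aligned}
P(J_0,\,\xi_0\le y\mid x)&=\sup_{s\le y}\max_z\{P(Y\le s\mid x,z)-\lambda_{0,x}((-\infty,s])\},\\
P(J_1,\,\xi_1\ge y\mid x)&=\sup_{s\ge y}\max_z\{P(Y\ge s\mid x,z)-\lambda_{1,x}([s,\infty))\}.
\end{aligned} \tag{5}
$$

**Theorem 2 (IV).** Take the worst-case or the MTR random set, and suppose some selection satisfies Assumption 2. Then the effective intervals are well defined. For every $g$, the set of gains generated by selections that satisfy Assumption 2 equals the region of Theorem 1 for the effective intervals.

A useful special case is a binary instrument with
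$$
P_{d,x,d}\ge P_{d,x,1-d}\quad\text{for all }d,x. \tag{6}
$$
This holds under the assumptions of Imbens and Angrist (1994). The worst-case effective interval for $Y_d$ then has the law of $[L_d,U_d]$ given $X$ and $Z=d$.

## 4 Estimation and Inference

### 4.1 Computation

Consider a population of $N$ types with rational masses and endpoints.

**Theorem 3 (Role of convexity).**

(i) If $g$ is $\kappa$-Lipschitz and $0<\varepsilon<1$, one minimum cut in a graph with $O(N/\varepsilon)$ nodes gives $\beta_u$ to within $\kappa\varepsilon$.

(ii) Fix $g(s)=1-(1-s)^3$ and allow finite sets in place of the intervals. Unless $\mathrm P=\mathrm{NP}$, no algorithm finds the sharp upper bound to within $\varepsilon$ in time polynomial in $1/\varepsilon$ and the input length.

### 4.2 The estimator and its distribution

I treat two designs together.

- Without instruments, set $\omega=\omega^*=1$.
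- In the worst-case IV model with (6) and known instrument propensities, set $\omega=1\{Z=\delta(X)\}/P(Z=\delta(X)\mid X)$, and define $\omega^*$ in the same way from $\delta^*$.

Assume $\omega,\omega^*\le\bar\omega<\infty$. In this subsection,
$$
A(y)=E[\omega1_{T^c}1\{U\le y\}],\qquad B(y)=E[\omega^*1_{T^c}1\{L^*\le y\}],
$$
and $\mathcal C$ is the set of functions $y\mapsto E[\omega1_T1\{V\le y\}]$ as $V$ ranges over selections of $[L,U]$. By Theorems 1 and 2, for continuous $g$,
$$
\beta_u=\max_{C\in\mathcal C}\Phi(C),\qquad \Phi(C)=\int_0^1[g(B+C)-g(A+C)]\,dy.
$$
Let $\mathcal M$ be the set of maximizers.

Given an i.i.d. sample, replace $P$ by $P_n$ to obtain $\hat A,\hat B,\hat{\mathcal C},\hat\Phi$, a maximizer $\hat C$, and the estimator $\hat\beta_u=\hat\Phi(\hat C)$. An observation's mass may be split across its interval. Weighted sample masses can exceed one, so extend $g$ monotonically to $\mathbb R$ with the same Lipschitz constant, using tangent lines when $g$ is continuously differentiable. The algorithm of Theorem 3(i) applies to this problem unchanged.

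For differentiable $g$, define
$$
\psi_C=\omega^*1_{T^c}\int_{L^*}^1g'(B+C)-\omega1_{T^c}\int_U^1g'(A+C)
+\omega1_T\max_{v\in[L,U]}\int_v^1[g'(B+C)-g'(A+C)].
$$
Let $\hat\sigma_u^2$ be the sample variance of this expression evaluated at $(\hat A,\hat B,\hat C)$. Obtain $-\hat\beta_l$ and $\hat\sigma_l$ by exchanging the policies.

**Theorem 4.**

(i) If $g$ is $\kappa$-Lipschitz, then for every $n$ and every distribution in either design, with probability at least $1-\alpha$,
$$
|\hat\beta_u-\beta_u|\le\frac{\kappa\bar\omega}{\sqrt n}\Big(8+3\sqrt{\tfrac12\log(1/\alpha)}\Big).
$$

(ii) If $g$ has a Lipschitz derivative, then
$$
\sqrt n(\hat\beta_u-\beta_u)=\max_{C\in\mathcal M}\mathbb G_n\psi_C+o_p(1).
$$
In particular, $\hat\beta_u$ is asymptotically normal when $\mathcal M$ is a singleton.

(iii) Suppose in addition that $\operatorname{Var}(\psi_C)>0$ for all $C\in\mathcal M$, and likewise for the lower bound. Let $z$ be the $1-\alpha/2$ standard normal quantile. Whether or not the maximizers are unique,
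$$
\liminf_{n\to\infty}P\Big(B_I(\delta,\delta^*)\subset\big[\hat\beta_l-z\hat\sigma_l/\sqrt n,\ \hat\beta_u+z\hat\sigma_u/\sqrt n\big]\Big)\ge1-\alpha .
$$

No regression function is estimated, and the endpoints may have any mixture of discrete and continuous components. Part (i) is uniform over distributions. Parts (ii) and (iii) hold for each fixed distribution.

## 5 Illustration

Take Gini welfare, $g(s)=2s-s^2$. Half the population are stayers whose outcome could be anywhere in $[0,1]$. The other half are switchers. An experiment reveals that their old outcome is $0$ or $1$ with equal probability and that their new outcome is $1/2$. The mean gain is zero.

For $0\le y<1$ we have $w=1/2$, $F^*=1/4$ and $F=\frac12 1\{y\ge1/2\}$, and $e$ vanishes on $[0,1)^2$. The density of $\mu^*$ is $3/2-2t$. The density of $\mu$ is $2-2t$ on the left half of $S$ and $1-2t$ on the right half.

Mass cannot move left. A flow therefore carries at most the left supply, $1/4$, plus the right capacity, $1/8$. Leaving mass in place achieves this, so $\Gamma(\delta,\delta^*)=3/8$. With the policies exchanged, the excess supply is on the left and can all move right, so $\Gamma(\delta^*,\delta)=1/2$.

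| Method | Range for the gain |
|---|---|
| Bounding the two welfare levels separately | $[-7/16,\ 9/16]$ |
| Placing stayers only at interval endpoints | $\{1/16\}$ |
| Theorem 1 | $[1/16,\ 3/16]$ |

The first method cannot sign the gain, and the second wrongly reports point identification. The sharp region shows that the new policy is better.

## 6 Conclusion

The sharp bounds for mean welfare gains are one case of a maximum flow formula that holds for all rank-dependent criteria. With Lipschitz $g$, the bounds are computable by a minimum cut and estimable at the parametric rate. I have not treated instruments that restrict only means, inference for quantile gains, or inference with instruments outside the design of Section 4.2.

## Appendix A. Random Set Theory

**Theorem A.1 (Artstein, 1983).** A probability measure $\nu$ on $\mathbb R$ is the law of a possibly randomized selection of a nonempty random compact set $\mathcal Y$ if and only if $\nu(G)\ge P(\mathcal Y\subset G)$ for every open $G$.

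**Theorem A.2 (Strassen, 1965; Villani, 2003, Theorem 1.27).** Let $\nu,\nu'$ be probability measures on a Polish space $\mathbb S$, and let $R\subset\mathbb S^2$ be closed. Write $R(K)=\{x':(x,x')\in R\text{ for some }x\in K\}$. The supremum of $\pi(R)$ over couplings $\pi$ of $\nu$ and $\nu'$ equals
$$
\inf_{K\text{ compact}}\{\nu(\mathbb S\setminus K)+\nu'(R(K))\}. \tag{7}
$$

The usual statement has closed sets $K$, and compact ones suffice by inner regularity.

For arbitrary finite measures, (7) equals the supremum of the masses of measures on $R$ with marginals at most $\nu$ and $\nu'$. To see this, adjoin an isolated point that is related to nothing, and use it to equalize the total masses. Including this point in $K$ costs nothing, so (7) is unchanged. The restriction of a coupling to $R$ is a measure of the stated kind. Conversely, any such measure extends to a coupling by adding the normalized product of the unused marginals.

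## Appendix B. Proofs and Useful Lemmas

### Proof of Lemma 1

Clearly $0\le r_V\le w$. For $a<b$,
$$
\{V\le a<U\}\subset\{V\le b<U\}\cup\{L\le a<U\le b\},
$$
so $r_V\in\mathcal R$.

For the converse we may assume $P(T)>0$. Put $\overline C(y)=P(T,L\le y)$ and $m(a,b)=P(T,\,a<L,\,U\le b)$. We have $\overline C=\underline C+w$ and $\underline C(b)-\underline C(a)=m(a,b)+e(a,b)$. Hence $r\in\mathcal R$ if and only if $C=\underline C+r$ satisfies
$$
\underline C\le C\le\overline C,\qquad C(b)-C(a)\ge m(a,b)\quad(a<b). \tag{8}
$$

Such a $C$ is nondecreasing. Replacing it by its right-continuous version changes countably many values and preserves (8), because $\underline C$, $\overline C$ and $m$ are right-continuous. Then $C$ is the distribution function of a measure $\nu$ of mass $P(T)$.

Taking monotone limits in (8) gives $\nu(G)\ge P(T,[L,U]\subset G)$ for every open interval $G$. An interval contained in an open set lies in one of its components. Summing over components extends the inequality to all open $G$. Theorem A.1, applied conditionally on $T$, gives a selection $V$ with $P(T,V\le y)=C(y)$. Its profile is $C-\underline C$. ∎

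### Proof of Theorem 1

*Step 1: reduction to cuts.* On $T^c$ the new and old outcomes are different coordinates of the selection. Replacing them by $U$ and $L^*$ gives another selection, and the gain does not fall because $W$ is monotone. On $T$ both outcomes equal a common selection $V$ of $[L,U]$. The new and old distribution functions are then $F+r_V$ and $F^*+r_V$. By (1) and Lemma 1, $\sup B_I$ is the right side of (4).

Since $F=F_U$ and $F^*+w=F_{L^*}$, equation (1) also gives
$$
W(U)-W(L^*)=\int[g(F^*+w)-g(F)]\,dy.
$$
Let $H(r)=\{(y,t):0<t\le r(y)\}$. Subtracting the objective in (4) from the last display leaves
$$
\begin{aligned}
\operatorname{cut}(r)&=\int[g(F^*+w)-g(F^*+r)]\,dy+\int[g(F+r)-g(F)]\,dy\\
&=\mu^*(S\setminus H(r))+\mu(H(r)).
\end{aligned}
$$
It remains to show that $\inf_{\mathcal R}\operatorname{cut}=\Gamma(\delta,\delta^*)$.

*Step 2: no flow exceeds a cut.* Suppose $(y,t)\in H(r)$ and $(y,t)\to(y',t')\in S$. Then $t'\le r(y)-e(y,y')\le r(y')$, so $(y',t')\in H(r)$. Every related pair therefore starts outside $H(r)$ or ends inside it. The mass of any flow is thus at most $\operatorname{cut}(r)$.

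*Step 3: there is no gap.* Let $\mathcal N$ be the countable set of atoms of $L$ and $U$. The space $\mathbb S=(\mathbb R\setminus\mathcal N)\times[0,1]$ is a $G_\delta$ subset of the plane, hence Polish. It carries both $\mu^*$ and $\mu$. By dominated convergence, $e$ is continuous on $(\mathbb R\setminus\mathcal N)^2$, so (2) defines a closed relation $R$ on $\mathbb S$. By Appendix A,
$$
\Gamma(\delta,\delta^*)=\inf_K\{\mu^*(\mathbb S\setminus K)+\mu(R(K))\}. \tag{9}
$$
By inner regularity, it suffices to take compact $K\subset S\cap\mathbb S$. For such $K$, define
$$
r_K(y')=\max\Big\{0,\ \sup\{t-e(y,y'):(y,t)\in K,\ y\le y'\}\Big\}. \tag{10}
$$
The definitions of $w$ and $e$ give, for $y\le a\le b$,
$$
w(y)-e(y,a)=P(T,L\le y,\,a<U)\le w(a),\qquad e(y,b)\le e(y,a)+e(a,b).
$$
The first inequality yields $r_K\le w$. The second yields $r_K(b)\ge r_K(a)-e(a,b)$. So $r_K\in\mathcal R$.

Because $e(y,y)=0$, we have $K\subset H(r_K)$. Now take $(y',t')\in H(r_K)$ with $y'\notin\mathcal N$. The supremum in (10) is then positive. It is attained, by compactness and the continuity of $e$. Hence $(y',t')\in R(K)$. It follows that
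$$
\operatorname{cut}(r_K)\le\mu^*(\mathbb S\setminus K)+\mu(R(K)).
$$
Together with (9) and Step 2, this proves the formula for $\beta_u$. Exchanging the policies gives $\beta_l$.

*Step 4: intermediate values and attainment.* A pointwise convex combination of two selections is a selection. The functional $W$ is Lipschitz in $L^\infty$ under Assumption 1(a), and in $L^1$ under Assumption 1(b). The gain is therefore continuous along such a segment, and $B_I$ is an interval.

Let $g$ be continuous and let $r_k$ be a minimizing sequence for $\operatorname{cut}$. Helly's theorem, applied to the bounded monotone functions $\underline C+r_k$, gives a pointwise convergent subsequence. Its limit lies in $\mathcal R$. The integrands in $\operatorname{cut}(r_k)$ are dominated by $g(F^*+w)-g(F^*)$ and $g(F+w)-g(F)$, which are integrable. So the limit is a minimizer, and Lemma 1 realizes it by a selection. ∎

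### Proofs of Corollaries 1–4

*Corollary 1.* Both $\mu^*$ and $\mu$ are Lebesgue measure on $S$, so leaving all mass in place is a maximum flow. Hence $\Gamma=\int w=E[1_T(U-L)]$ in both directions. Substitute into (3). ∎

*Corollary 2.* The intervals intersect, so $U\ge L^*$ and $F\le F^*$. By concavity, $g(F^*+t)-g(F+t)$ is nonincreasing in $t$. Thus $r=0$ solves (4). Exchange the policies for the lower bound. ∎

*Corollary 3.* With $C(y)=P(T,V\le y)$, the integrand in (4) is $g(B)-g(A)+2(A-B)C$. By Fubini's theorem,
$$
\int(A-B)C\,dy=E\Big[1_T\int_V^\infty(A-B)\,dy\Big].
$$
Take $V$ to be the smallest maximizer of the inner integral over $[L,U]$. ∎

*Corollary 4.* The gain at a profile $r$ is the supremum of $b-a$ over pairs with
$$
F(b)+r(b)<\tau\le F^*(a)+r(a).
$$
Fix $a$ and put $t=\tau-F^*(a)$. A profile with $r(a)\ge t$ requires $t\le w(a)$, that is, $\tau\le P(L^*\le a)$. In that case, as in (10), the smallest element of $\mathcal R$ with $r(a)\ge t$ is
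$$
r(y)=\max\{t-e(a,y),0\}\,1\{y\ge a\}.
$$
It is right-continuous, so by Lemma 1 it is a profile. For this $r$, the inequality $F(b)+r(b)<\tau$ is equivalent to the remaining stated conditions. ∎

### Proof of Theorem 2

The gain depends only on the law of $X$ and the conditional law $\nu_x$ of each $Y_d$ given $X=x$. The random set and Assumption 2 restrict the two coordinates separately. It therefore suffices to show, for each $d$, that the same kernels $\nu_x$ are attainable in the IV model and from the effective intervals. All statements below are for almost every $x$.

*Worst case.* Attainability in the IV model requires $\nu_x\ge P_{d,x,z}$ for all $z$. This is also sufficient, since the missing outcome can be drawn from the normalization of $\nu_x-P_{d,x,z}$. The condition says that $\nu_x=\lambda_{d,x}+\rho_x$ for some measure $\rho_x$ on $[0,1]$ of mass $q_{d,x}$. Some kernel is attainable, so $q_{d,x}\ge0$. These are exactly the laws of selections of the effective interval.

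*MTR.* Take $d=0$. We now need, in addition, that the distribution function of $\nu_x-P_{0,x,z}$ be at least that of $P_{1,x,z}$. These measures have equal mass. The condition is sufficient by the randomized quantile coupling, which is measurable in $(x,z)$. It can be written as
$$
\nu_x((-\infty,s])\ge P(Y\le s\mid x,z)\quad\text{for all }s,z.
$$
Let $G_x(y)$ be the right side of the first line of (5). Since distribution functions are monotone, the last display is equivalent to
$$
\rho_x((-\infty,y])\ge G_x(y)\quad\text{for all }y.
$$

The function $G_x$ is nondecreasing, right-continuous and zero for $y<0$. Taking $s=1$ gives $G_x(1)\ge q_{0,x}$, and the existence of a feasible $\rho_x$ gives $G_x\le q_{0,x}$. So (5) defines a sub-probability law of mass $q_{0,x}$. By the quantile coupling again, the inequality for $\rho_x$ says exactly that it is the law on $J_0$ of a selection of $[0,\xi_0]$. The case $d=1$ follows by the reflection $y\mapsto1-y$. ∎

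### Proof of Theorem 3

*Part (i).* The relevant endpoints divide $[0,1)$ into at most $2N+1$ cells $[y_j,y_{j+1})$. On cell $j$, the functions $F,F^*,w$ take constant values $F_j,F_j^*,w_j$. For $a$ in cell $j$ and $b$ in cell $k$, $e(a,b)$ takes a constant value $e_{jk}$, with $e_{jj}=0$. Put
$$
\varphi_j(t)=(y_{j+1}-y_j)[g(F_j^*+t)-g(F_j+t)].
$$

Given $r\in\mathcal R$, pick in each cell a point where the integrand of (4) is at least its cell average. The values $r_j$ at these points satisfy
$$
0\le r_j\le w_j,\qquad r_k\ge r_j-e_{jk}\quad(j<k).
$$
Conversely, each such vector defines a step function in $\mathcal R$. Hence $\beta_u$ is the maximum of $\sum_j\varphi_j(r_j)$ over these vectors.

Create a node $(j,i)$ for each integer $1\le i\le w_j/\varepsilon$, with weight $\varphi_j(i\varepsilon)-\varphi_j((i-1)\varepsilon)$. Draw an arc from $(j,i)$ to $(k,i')$ when $j\le k$ and $i'\varepsilon\le i\varepsilon-e_{jk}$. Call a node set closed if no arc leaves it.

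For a feasible vector, the set $\{(j,i):i\varepsilon\le r_j\}$ is closed. Every closed set arises in this way, by applying (10) to its points $(y_j,i\varepsilon)$. The weight of the set plus $\sum_j\varphi_j(0)$ equals $\sum_j\varphi_j(\varepsilon\lfloor r_j/\varepsilon\rfloor)$. This is within $\kappa\varepsilon$ of $\sum_j\varphi_j(r_j)$, because a difference of two nondecreasing $\kappa$-Lipschitz functions is $\kappa$-Lipschitz. A closed set of maximum weight is found by one minimum cut (Picard, 1976).

*Part (ii).* I reduce from Exact Cover by 3-Sets, which is NP-complete (Garey and Johnson, 1979). An instance has $3q$ elements and $J\ge q$ triples covering them. The question is whether some subfamily of the triples partitions the elements. Masses are left unnormalized until the end.

*Stayers.* Each element is a type of mass one with outcome set $\{2k-1:\text{triple }k\text{ contains it}\}$. One slack type has mass $3(J-q)$ and outcome set $\{2,4,\dots,2J\}$.

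Let $c_j$ be the stayer mass at locations up to $j$, with $c_0=0$. Put $p_k=c_{2k-1}-c_{2k-2}\in[0,3]$ and $z_k=c_{2k}-3k$. Define $Q=\sum_{j=1}^{2J}\phi_j(c_j)$, where
$$
\phi_{2k-1}(c)=(c-3k+3)(c-3k),\qquad \phi_{2k}(c)=-(3J+1)(c-3k)^2 .
$$

If an exact cover exists, send each element to its covering triple. Put three units of slack at $2k$ for each unused triple $k$. This gives $Q=0$.

In general, $c_{2k-1}-3k+3=p_k+z_{k-1}$. Therefore
$$
Q\le\sum_{k=1}^Jp_k(p_k-3)+\sum_{k=1}^J(3|z_k|-3Jz_k^2)\le\sum_{k=1}^Jp_k(p_k-3)+\tfrac34 .
$$
The last sum is convex in the assignment, so it is maximized when no element is split. If there is no exact cover, each unsplit assignment has some $p_k\in\{1,2\}$. Then $Q\le-5/4$ for every selection.

*Switchers.* For $1\le j\le2J$ and $i=1,2,3$, add a switcher of mass one. Her old and new outcomes are known. They are the two endpoints of $[j+i/4,\ j+i/4+|a_{ji}|]$, ordered so that new minus old equals $a_{ji}$. The numbers $a_{ji}$, with $|a_{ji}|<1/4$, are chosen below. The total mass is now $9J$.

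The old and new distribution functions agree outside these disjoint segments. Inside segment $(j,i)$, the mass of all other people above the segment is $u_j-i$, where $u_j=9J-c_j-3(j-1)$. With $\pi(s)=(s+1)^3-s^3$, equation (1) shows that the gain is
$$
(9J)^{-3}\sum_{j,i}a_{ji}\,\pi(u_j-i).
$$

The polynomials $\pi(u-1),\pi(u-2),\pi(u-3)$ form a basis of the polynomials of degree at most two. As a polynomial in $u_j$, $\phi_j(c_j)$ has integer coefficients of size $O(J^3)$. Hence $\phi_j(c_j)=\sum_ib_{ji}\pi(u_j-i)$ for rationals $b_{ji}=O(J^3)$ with a fixed denominator.

Set $\theta=1/(5\max|b_{ji}|)$ and $a_{ji}=\theta b_{ji}$, and divide all outcomes by $2J+1$. The gain becomes $\theta Q/[(9J)^3(2J+1)]$. Computing its maximum to within a small constant times $J^{-7}$ decides the instance. ∎

### A lemma on perturbed feasible sets

**Lemma 2.** Let $K,K'$ be nonempty compact convex subsets of a Hilbert space, with support functions $h,h'$. Put $\rho=\sup_{\|f\|\le1}|h'(f)-h(f)|$. Suppose that, for some $\kappa'>0$ and all $C,C'$,
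$$
|\Psi(C')-\Psi(C)-\langle\nabla\Psi(C),C'-C\rangle|\le\kappa'\|C'-C\|^2 .
$$
Let $C$ maximize $\Psi$ on $K$, and put $f=\nabla\Psi(C)$. Then there is $C'\in K'$ such that, with $f'=f-\kappa'(C'-C)$,
$$
\Psi(C')\ge\Psi(C)+(h'-h)(f'),\qquad \kappa'\|C'-C\|^2\le\rho\,(2\|f\|+\kappa'\|C'-C\|).
$$

*Proof.* The first-order condition on $K$ gives $\langle f,C\rangle=h(f)$. Let $C'$ be the projection of $C+f/\kappa'$ onto $K'$. Then $\langle f',C'\rangle=h'(f')$, so
$$
(h'-h)(f')\le\langle f',C'-C\rangle=\langle f,C'-C\rangle-\kappa'\|C'-C\|^2 .
$$
The right side is at most $\Psi(C')-\Psi(C)$, which is the first claim. It is also at most $(h'-h)(f)-\kappa'\|C'-C\|^2$. Thus $\kappa'\|C'-C\|^2\le\rho(\|f\|+\|f'\|)$, which gives the second. ∎

### Proof of Theorem 4

Apply the proof of Lemma 1 to the weighted measure. Up to changes at countably many points, $\mathcal C$ is the set of solutions of (8) with weighted $\underline C,\overline C,m$. The same holds for $\hat{\mathcal C}$ with sample analogues. Both sets are convex and, by Helly's theorem, compact in $L^2[0,1]$.

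*Part (i).* Let $\eta$ be the larger of $\sup|\hat m-m|$ and $\sup|\hat{\overline C}-\overline C|$. For $C\in\mathcal C$, put
$$
C'(b)=\sup_{a\le b}\big\{\min(C(a),\hat{\overline C}(a))+\hat m(a,b)\big\}.
$$
Taking $a<0$ shows $C'\ge\hat{\underline C}$. For $a\le b\le b'$,
$$
\hat{\overline C}(a)+\hat m(a,b)\le\hat{\overline C}(b),\qquad \hat m(a,b)+\hat m(b,b')\le\hat m(a,b').
$$
These give the other inequalities in (8), so $C'\in\hat{\mathcal C}$. Taking $a=b$ gives $C'\ge C-\eta$, and (8) for $C$ gives $C'\le C+\eta$. The same construction works from $\hat{\mathcal C}$ to $\mathcal C$. Therefore
$$
|\hat\beta_u-\beta_u|\le\kappa\Delta,\qquad \Delta=\int_0^1|\hat A-A|+\int_0^1|\hat B-B|+\eta .
$$

Each integral has expectation at most $\bar\omega/(2\sqrt n)$. To bound $E\eta$, let $\epsilon_i$ be independent random signs and condition on the data. Apply Lévy's maximal inequality first to the vector-valued partial sums ordered by the lower endpoints, and then to the scalar sums ordered by the upper endpoints. With $i$ indexing observations, this gives
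$$
P\Big(\sup_{a,b}\Big|\sum_i\epsilon_i\omega_i1_{T_i}1\{a<L_i,\,U_i\le b\}\Big|>t\Big)\le4P\Big(\Big|\sum_i\epsilon_i\omega_i1_{T_i}\Big|>t\Big).
$$
The supremum thus has second moment at most $4n\bar\omega^2$. By symmetrization, $E\sup|\hat m-m|\le4\bar\omega/\sqrt n$. A single application of Lévy's inequality similarly gives $E\sup|\hat{\overline C}-\overline C|\le2\sqrt2\,\bar\omega/\sqrt n$.

Hence $E\Delta\le8\bar\omega/\sqrt n$. Changing one observation changes $\Delta$ by at most $3\bar\omega/n$, and McDiarmid's inequality finishes the proof.

*Part (ii).* For $f\in L^2[0,1]$, define the following functions of an observation:
$$
a_f=\omega1_{T^c}\int_U^1f,\qquad b_f=\omega^*1_{T^c}\int_{L^*}^1f,\qquad c_f=\omega1_T\max_{v\in[L,U]}\int_v^1f .
$$
Then $Pa_f=\langle f,A\rangle$ and $Pb_f=\langle f,B\rangle$. As in Corollary 3, $f\mapsto Pc_f$ is the support function of $\mathcal C$. The same identities hold under $P_n$.

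In the supremum norm, each of $a_f,b_f,c_f$ is $\bar\omega$-Lipschitz in the primitive $v\mapsto\int_v^1f$, and hence in $f\in L^2$. As $f$ ranges over a ball, these primitives have supremum-norm entropy $O(1/\varepsilon)$ (Birman and Solomjak, 1967). The three classes are therefore Donsker (van der Vaart, 1998, Theorem 19.5). Two consequences are used below.

- **(D1)** $\sup_{\|f\|\le1}|(P_n-P)c_f|=O_p(n^{-1/2})$, and likewise for $a_f$ and $b_f$.
- **(D2)** If random $f_n,f_n'$ satisfy $\|f_n\|=O_p(1)$ and $\|f_n-f_n'\|=o_p(1)$, then $\mathbb G_n(c_{f_n}-c_{f_n'})=o_p(1)$, and likewise for $a$ and $b$.

Let $\kappa'>0$ be a Lipschitz constant of $g'$. Both $\Phi$ and $\hat\Phi$ satisfy the hypothesis of Lemma 2 and have bounded gradients, with $\nabla\Phi(C)=g'(B+C)-g'(A+C)$. Since $\|\hat A-A\|^2+\|\hat B-B\|^2=O_p(1/n)$, Taylor's theorem gives, uniformly in $C$,
$$
\hat\Phi(C)=\Phi(C)+(P_n-P)\big(b_{g'(B+C)}-a_{g'(A+C)}\big)+O_p(1/n). \tag{11}
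$$

For the lower inequality, let $C_n$ maximize $\mathbb G_n\psi_C$ over the compact set $\mathcal M$. Apply Lemma 2 at $C_n$ with $(\Psi,K,K')=(\Phi,\mathcal C,\hat{\mathcal C})$. By (D1), the resulting $C'$ satisfies $\|C'-C_n\|=o_p(1)$. The lemma, (11) and (D2) then give
$$
\hat\beta_u\ge\hat\Phi(C')\ge\beta_u+(P_n-P)\psi_{C_n}+o_p(n^{-1/2}). \tag{12}
$$

For the upper inequality, apply Lemma 2 at $\hat C$ with $(\Psi,K,K')=(\hat\Phi,\hat{\mathcal C},\mathcal C)$. It yields $\tilde C\in\mathcal C$ and $f'$ such that
$$
\|\tilde C-\hat C\|=o_p(1),\qquad \|f'-\nabla\Phi(\tilde C)\|=o_p(1),\qquad \hat\beta_u\le\hat\Phi(\tilde C)+(P_n-P)c_{f'} .
$$
By (11) and (D2),
$$
\hat\beta_u\le\Phi(\tilde C)+(P_n-P)\psi_{\tilde C}+o_p(n^{-1/2}). \tag{13}
$$

We have $\Phi(\tilde C)\le\beta_u$, so (12), (13) and (D1) force $\Phi(\tilde C)\to\beta_u$ in probability. By compactness of $\mathcal C$ and continuity of $\Phi$, the distance from $\tilde C$ to a nearest point $C_n^\circ\in\mathcal M$ is $o_p(1)$. By (D2), we may replace $\psi_{\tilde C}$ in (13) by $\psi_{C_n^\circ}$. Combining this with (12) proves (ii).

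*Part (iii).* The estimated influence function differs from $\psi_{C_n^\circ}$ by $o_p(1)$ in the supremum norm. The class $\{\psi_C:C\in\mathcal M\}$ is compact in that norm, so its sample variances converge uniformly.

Let $C_0$ minimize $\operatorname{Var}(\psi_C)$ over $\mathcal M$, and call the minimum $\sigma_0^2>0$. Then $\hat\sigma_u\ge\sigma_0+o_p(1)$. By part (ii),
$$
\sqrt n(\hat\beta_u-\beta_u)+z\hat\sigma_u\ge\mathbb G_n\psi_{C_0}+z\sigma_0+o_p(1).
$$
By the central limit theorem, the probability that the left side is negative has limit superior at most $\alpha/2$. The same argument applies to the lower bound, and a union bound completes the proof. ∎
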